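# Optimal Rates and Gaussian Approximation for Multinomial Unbalanced Optimal Transport with Many Metacells

Claude

*Autonomous unpublished manuscript*

## Abstract

Metacell-level optimal transport infers developmental transitions from groups of a few dozen cells, so the number $m$ of groups is almost proportional to the number $N$ of cells. The existing convergence theory holds $m$ fixed. We let it be arbitrary.

We determine the minimax $\ell_1$ risk for the semi-relaxed transport matrix up to constants and show that the plug-in estimator attains it. The exponents in the rate depend on the ratio of the two penalties. We then couple the entire error matrix with a Gaussian matrix. For metacells of comparable size, this extends the central limit theorem from fixed $m$ to $m=o(N)$, which is the largest possible range.

For cell-type transition probabilities, we show that plug-in inference is valid when $m\ll\sqrt N$ and can fail when $m\gg\sqrt N$. A debiased estimator gives valid root-$N$ bootstrap intervals up to $m$ of order $N/\log N$, and no estimator can improve this order.

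## 1 Introduction

A developing embryo is a population of cells that divide, die and change state. Sequencing destroys each cell that it measures, so these dynamics must be reconstructed from independent samples taken at successive times. Optimal transport (OT) links such samples by a coupling of small cost (Schiebinger et al., 2019).

To reduce noise and computation, Zhu et al. (2025) proposed TIMO. This method pools similar cells into metacells (Baran et al., 2019) and solves a semi-relaxed entropic OT problem between their centroids. Their main theorem states that the estimated transport matrix has $\ell_1$ error $O(N^{-1/2})$ and is asymptotically normal. They also prove bootstrap consistency. In both results the mixture model, including the number of metacells, is fixed as $N\to\infty$.

In applications it is the number of cells per metacell, called the graining level, that stays nearly fixed. In the analysis of Zhu et al. it rises only from 10 to 75 while the sample size rises by several orders of magnitude. The dimension of the transport matrix then diverges, and each centroid is estimated from few cells.

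We develop a theory for this setting. It gives the exact minimax rate for the transport matrix and identifies three thresholds for the graining level $n\asymp N/m$:

| Task | Sufficient | Fails in general when |
|---|---|---|
| Gaussian approximation of the whole matrix | $n\to\infty$ | $n=O(1)$ |
| Root-$N$ inference on cell-type transitions by some estimator | $n\ge A\log N$ | $n\le c\log N$ |
| Root-$N$ inference on cell-type transitions by TIMO | $n\gg\sqrt N$ | $n\ll\sqrt N$ |

The main tool is a holomorphic extension of the transport matrix to a neighborhood whose relative radius does not depend on the number of metacells, their proportions or the feature dimension.

Section 2 describes the data and Section 3 the estimators. Section 4 states the results and compares them with earlier work. Section 5 discusses limitations. All proofs are in the Supplementary Materials that follow.

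## 2 Single-cell developmental data

At times $t\in\{0,1\}$ we observe independent pairs $(S_{t,i},X_{t,i})$, $i=1,\dots,N_t$. Here $S_{t,i}\in\{1,\dots,m_t\}$ is a metacell label, $m_t\ge2$, and $X_{t,i}\in\mathbb R^D$ is a feature vector. Put $N=N_0+N_1$ and $m=\max(m_0,m_1)$.

Metacell $k$ at time $t$ has proportion $p_{t,k}>0$ and centroid $\mu_{t,k}$. Their sample versions are $\hat p_{t,k}$ and $\hat\mu_{t,k}$, with $\hat\mu_{t,k}=0$ for an empty metacell. We measure the graining level by
$$n=\min_{t,k}N_tp_{t,k}.$$
A sequence of designs is *regular* if $N_0\asymp N_1$ and $p_{t,k}\asymp1/m_t$ uniformly in $k$. In that case $n\asymp N/m$. Our upper bounds do not assume regularity.

We write $|\cdot|$ for the Euclidean norm. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise.

## 3 Method

### 3.1 Optimal transport

Fix $\lambda_0,\lambda_1>0$ and put
$$\alpha=\frac{\lambda_1}{\lambda_0+\lambda_1}.$$
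For nonzero nonnegative vectors $a,b$ and centroids $\mu$, let $\Pi(a,b,\mu)$ minimize
$$\sum_{k,\ell}\pi_{k\ell}|\mu_{0,k}-\mu_{1,\ell}|^2+\lambda_0\sum_{k,\ell}\pi_{k\ell}(\log\pi_{k\ell}-1)+\lambda_1\sum_kr_k\log\frac{r_k}{a_k},\qquad r_k=\sum_\ell\pi_{k\ell},\tag{1}$$
over matrices $\pi\ge0$ with column sums $b$. Rows with $a_k=0$ must vanish. Rescaling $a$ does not change the minimizer.

Let $K_{k\ell}=\exp(-|\mu_{0,k}-\mu_{1,\ell}|^2/\lambda_0)$. By strict convexity and the Lagrange conditions, the minimizer is characterized by the scaling equations (Chizat et al., 2018)
$$\pi_{k\ell}=u_kK_{k\ell}v_\ell,\qquad u_k=\Big(\frac{a_k}{(Kv)_k}\Big)^\alpha,\qquad v_\ell=\frac{b_\ell}{(K^\top u)_\ell}.\tag{2}$$
It suffices that the second equation hold up to a constant factor, which can be removed by rescaling $u$ and $v$.

### 3.2 TIMO

The target and the TIMO estimator are
$$\pi^*=\Pi(p_0,p_1,\mu),\qquad\hat\pi=\Pi(\hat p_0,\hat p_1,\hat\mu).$$
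The growth rates are $g_k=r_k^*/p_{0,k}$, where $r^*$ is the vector of row sums of $\pi^*$.

Collect the parameters in an array $\theta$ with blocks $\theta_{t,k}=p_{t,k}(1,\mu_{t,k})\in\mathbb R^{1+D}$. Let $Z_{t,i}$ be the array with $(1,X_{t,i})$ in block $(t,S_{t,i})$ and zeros elsewhere. Then
$$\hat\theta=\sum_tN_t^{-1}\sum_iZ_{t,i}$$
is unbiased for $\theta$. Regarding $\Pi$ as a function of the array, we have $\pi^*=\Pi(\theta)$ and $\hat\pi=\Pi(\hat\theta)$.

### 3.3 Debiased TIMO

We use a cross-fitted Taylor correction of the kind developed by Robins et al. (2008), Zhou et al. (2021), Koltchinskii and Li (2023), and Chang and Kuchibhotla (2026).

Fix an integer $L\in[\log N,2\log N]$. For this estimator we assume that $2L$ divides $N_0$ and $N_1$, which costs fewer than $2L$ cells per time point. Split each sample in half. Compute $\bar\theta$ from the first halves, and compute $\hat\theta^{(1)},\dots,\hat\theta^{(L)}$ from $L$ equal parts of the second halves. Set
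$$\tilde\pi^{I}=\sum_{d=0}^L\frac1{d!}\binom Ld^{-1}\sum_{\substack{U\subseteq\{1,\dots,L\}\\|U|=d}}\Pi^{(d)}(\bar\theta)\big[\hat\theta^{(i)}-\bar\theta:\ i\in U\big],\tag{3}$$
where $\Pi^{(d)}$ is the $d$th derivative. If $\bar\theta$ has an empty metacell, set $\tilde\pi^I=\hat\pi$. Exchange the halves to obtain $\tilde\pi^{II}$, and let $\tilde\pi=(\tilde\pi^I+\tilde\pi^{II})/2$.

By polarization, (3) requires Taylor coefficients along only $2^L$ directions, a number polynomial in $N$.

## 4 Theoretical Analysis

We use the assumptions of Zhu et al. (2025), without their condition that the covariance matrices be nonsingular.

**(A1)** $\mathbb P(S_{t,i}=k)=p_{t,k}$, and given $S_{t,i}=k$ the vector $X_{t,i}$ has a law $F_{t,k}$ with mean $\mu_{t,k}$.

**(A2)** $|X_{t,i}|\le M$ almost surely.

Throughout, $c$, $C$ and $A$ are positive constants that depend **only** on $M,\lambda_0,\lambda_1$. The values of $c$ and $C$ may change between occurrences.

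**Theorem 1.** *Let $\gamma=\min(\alpha,1/2)$ and*
$$R=\min\Big\{1,\ \Big(\frac{m_0^{1/\alpha}}{N_0}\Big)^{\gamma}+\Big(\frac{m_1}{N_1}\Big)^{1/2}\Big\}.$$
*For all $m_0,m_1\ge2$ and $N_0,N_1,D\ge1$,*
$$cR\le\inf_{\check\pi}\sup\mathbb E\|\check\pi-\pi^*\|_1\le\sup\mathbb E\|\hat\pi-\pi^*\|_1\le CR.$$
*The infimum is over all estimators, and the suprema are over all models satisfying (A1) and (A2). Each such model also satisfies $\mathbb E\|\hat\pi-\pi^*\|_1\le Cn^{-1/2}$.*

Uniform consistency is therefore possible exactly when $N_0\gg m_0^{1+\lambda_0/\lambda_1}$ and $N_1\gg m_1$. The two times differ because the entropy in (1) gives a source metacell a mass comparable to $p_{0,k}^\alpha/\sum_ip_{0,i}^\alpha$, which amplifies rare states. When $\lambda_0>\lambda_1$, the rate $N^{-1/2}$ cannot hold uniformly in the proportions, even for $m_0=2$.

Next let $\zeta$ be a centered Gaussian array with the covariance of $\hat\theta$, and put $\mathbb G=\Pi'(\theta)[\zeta]$.

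**Theorem 2.** *Suppose that (A1) and (A2) hold and $n\ge1$. There is a coupling of $\hat\pi$ and $\mathbb G$ such that*
$$\mathbb E\|\hat\pi-\pi^*-\mathbb G\|_1\le\frac{C\sqrt D\,\log(en)}n.$$
*Under every coupling, the left side is at least $c\,m_1/N_1$.*

For a fixed model with $N_0/N$ converging in $(0,1)$, this recovers the central limit theorem of Zhu et al. It also bounds the distance between $\sqrt N(\hat\pi-\pi^*)$ and $\sqrt N\,\mathbb G$ by $O(N^{-1/2}\log N)$.

Now take a regular design with $m_0\lesssim m_1$ and fixed $D$. Lemma 2 below and the column sums of $\mathbb G$ show that $\mathbb E\|\mathbb G\|_1\asymp n^{-1/2}$. Hence the best coupling error is negligible relative to $\mathbb G$ if and only if $m=o(N)$, and our bound is optimal up to the factor $\log(en)$.

Cell-type transition probabilities are sums of many entries and fluctuate on a smaller scale. For a real matrix $w$ with $\|w\|_\infty\le1$, put
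$$T=\langle w,\pi^*\rangle,\qquad\hat T=\langle w,\hat\pi\rangle,\qquad\tilde T=\langle w,\tilde\pi\rangle,$$
$$\sigma^2=\operatorname{Var}\langle w,\mathbb G\rangle,\qquad s^2=\frac{\max_kg_k}{N_0}+\frac1{N_1}.$$
In regular designs $s\asymp N^{-1/2}$, by (4) below. Let $\Delta(Y)$ be the bounded Lipschitz distance between the law of $Y/s$ and $\mathcal N(0,\sigma^2/s^2)$.

Let $\hat T^b$ be the plug-in estimate computed after resampling the cells at each time with replacement. A superscript $b$ on $\mathbb E$, $\operatorname{Var}$ or $\Delta$ denotes conditioning on the data. Put $\hat\sigma^2=\operatorname{Var}^b\hat T^b$.

**Theorem 3.** *Suppose that (A1) and (A2) hold and $n\ge1$. There is a constant $A$ such that the following hold for every $w$.*

*(a) $\Delta(\hat T-T)\le C/(ns)$.*

*(b) If $n\ge A\log N$, then $\Delta(\tilde T-T)\le Cn^{-1/2}$.*

*(c) If $n\ge A\log N$, then $\mathbb E\,\Delta^b(\hat T^b-\mathbb E^b\hat T^b)\le Cn^{-1/2}$ and $\mathbb E|\hat\sigma-\sigma|\le Csn^{-1/2}$.*

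*(d) If $w$ is the indicator of a product set $I\times J$, then $\sigma\ge\alpha T(1-T)/\sqrt N$.*

Consider a regular design with $n\ge A\log N$, and a cell-type transition probability $T$ bounded away from 0 and 1. By (b)–(d), the normal interval centered at $\tilde T$ with standard error $\hat\sigma$ has asymptotically nominal coverage. The correction leaves the Gaussian variance unchanged and need not be repeated inside the bootstrap. By (a), the interval may be centered at $\hat T$ when $n\gg\sqrt N$.

Both orders are sharp.

**Theorem 4.** *Let $N_0=N_1\to\infty$ and $m_0=2$, and let $m_1$ be even with $n=N_1/m_1\ge1$. Let $\mathcal M$ consist of the models satisfying (A1) and (A2) with uniform proportions and $g_1=g_2=1$. Put $T=\sum_{\ell\le m_1/2}\pi^*_{1\ell}$.*

*(a) If $n=o(\sqrt N)$, there are models in $\mathcal M$ under which $\sqrt N(\hat T-T)\to-\infty$ in probability.*

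*(b) For each $\epsilon\in(0,1/2)$ there is $c_\epsilon>0$, depending also on $M,\lambda_0,\lambda_1$, such that $n\le c_\epsilon\log N$ implies*
$$\liminf_{N\to\infty}\ \inf_{\check T}\ \sup_{\mathcal M}\ \mathbb P\big(|\check T-T|\ge N^{-\epsilon}\big)\ge\tfrac12.$$

Apart from Zhu et al. (2025), the closest work falls into three groups.

- Limit laws for balanced entropic plans are known for fixed marginals and a known cost (Klatt et al., 2020; Hundrieser et al., 2021; González-Sanz et al., 2022). Hundrieser et al. (2023) allow an estimated cost and study the transport value.
- Parametric bounds for test functions of the plan are due to Rigollet and Stromme (2022) in the balanced case and Andrade et al. (2026) in the unbalanced case. Leung et al. (2026) obtain minimax rates for the balanced coupling density. These papers use a known cost and entropy relative to the product of the marginals. Theorem 4(b) shows that parametric bounds independent of the number of atoms are impossible once the atoms are estimated centroids.
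- In functional estimation, the bias in Theorem 4(a) is of the type found by Neyman and Scott (1948). The quantity $m^{1/\alpha}$ also governs the estimation of Rényi entropy (Acharya et al., 2017). The fixed-order bounds of Koltchinskii and Li (2023) have a remainder that is a power of dimension over sample size, which here would require $n$ to grow polynomially in $N$.

## 5 Discussion

TIMO is minimax rate optimal for the transport matrix for every number of metacells. Its error matrix is approximately Gaussian as soon as the graining level diverges. Inference on aggregated transitions is more demanding, because summation averages out the noise but retains the bias.

Several limitations remain. Like Zhu et al., we take the labels as given. Since our bounds are uniform over models, they apply conditionally to any assignment rule learned from an independent sample, with the target defined by that rule. They do not cover labels learned from the same cells. We have not determined the best dependence on $\lambda_0,\lambda_1$, or whether the logarithm in Theorem 2 is needed. Finally, the constant $A$ from our proof is too large to certify particular graining levels used in practice, and we report no numerical study.

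# Supplementary Materials

Dividing the features by $M$ and both penalties by $M^2$, we assume $M=1$.

We use three published inequalities for a sum $V=\sum_{i=1}^qV_i$ of independent centered vectors in $\mathbb R^d$ with $|V_i|\le B$. Let $V'$ be centered Gaussian with the same covariance, let $W_2$ be the quadratic Wasserstein distance, and let $C_0$ be an absolute constant.

- **(R)** If $d=1$, then $W_2(V,V')\le C_0(\sum\mathbb EV_i^4/\operatorname{Var}V)^{1/2}\le C_0B$ (Rio, 2009).
- **(Z)** If the $V_i$ are identically distributed, then $W_2(V,V')\le C_0B\sqrt d\,(1+\log q)$ (Zhai, 2018).
- **(B)** If $\sum\mathbb E|V_i|^2\le v$, then $\mathbb P(|V|\ge x)\le2\exp\{-x^2/(2v+2Bx/3)\}$ (Pinelis, 1994).

## S1 Stability of the transport matrix

Put $\beta=1-\alpha$ and $\omega_k(a)=a_k^\alpha/\sum_ia_i^\alpha$. By (2), $r_k=a_k^\alpha(Kv)_k^\beta$. For centroids in the unit ball, $e^{-4/\lambda_0}\le K_{k\ell}\le1$. Therefore
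$$\Gamma^{-1}\omega_k(a)\le r_k/\|b\|_1\le\Gamma\omega_k(a),\qquad\Gamma=e^{4/(\lambda_0+\lambda_1)}.\tag{4}$$

The first lemma is a complex, weighted version of the contraction argument of Chizat et al. (2018).

**Lemma 1.** *Let $a,b,K$ be positive, with transport matrix $\pi$, and let $\kappa=\beta^2/480$. The transport matrix for the data $(a_ke^{x_k},b_\ell e^{y_\ell},K_{k\ell}e^{z_{k\ell}})$ extends holomorphically to complex $x,y,z$ of sup norm less than $\kappa$. On this set its $(k,\ell)$ entry has modulus at most $2\pi_{k\ell}$. Its derivative in the direction $(\dot x,\dot y,\dot z)$ has $\ell_1$ norm at most*
$$C\sum_{k,\ell}\pi_{k\ell}\big(|\dot x_k|+|\dot y_\ell|+|\dot z_{k\ell}|\big).$$

*Proof.* For real perturbations, (2) shows that the matrix is $\pi_{k\ell}e^{\varphi_k+\psi_\ell+z_{k\ell}}$ whenever the real vectors $\varphi,\psi$ satisfy
$$\varphi_k=\alpha\Big(x_k-\log\sum_\ell\frac{\pi_{k\ell}}{r_k}e^{\psi_\ell+z_{k\ell}}\Big),\qquad\psi_\ell=y_\ell-\log\sum_k\frac{\pi_{k\ell}}{b_\ell}e^{\varphi_k+z_{k\ell}}.\tag{5}$$

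Put $\delta=\beta/20$ and $\eta=1+3\delta$. Then $\alpha\eta^2\le1-\beta/2$ and $\kappa=\beta\delta/24$. For a probability vector $q$, the map $f\mapsto\log\sum_iq_ie^{f_i}$ is holomorphic on $\|f\|_\infty\le\delta$ and vanishes at zero. Its $i$th partial derivative has modulus at most $q_ie^\delta/(2-e^\delta)\le\eta q_i$.

Given $\|\varphi\|_\infty\le\delta/2$, define $\psi$ by the second equation of (5). Then $|\psi_\ell+z_{k\ell}|\le\eta\delta/2+4\kappa\le\delta$. The right side of the first equation thus has modulus at most
$$(1-\beta/2)\delta/2+6\kappa=\delta/2.$$
The composed map preserves the ball $\|\varphi\|_\infty\le\delta/2$ and contracts it by the factor $1-\beta/2$. Its iterates from zero are holomorphic in $(x,y,z)$, real for real data, and uniformly convergent. This gives the extension and the bound on its entries.

Let $|\cdot|_\pi$ be the $L^1(\pi)$ norm. Differentiating (5) and summing against $r$ and $b$ gives
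$$|\dot\varphi|_\pi\le|\dot x|_\pi+\alpha\eta(|\dot\psi|_\pi+|\dot z|_\pi),\qquad|\dot\psi|_\pi\le|\dot y|_\pi+\eta(|\dot\varphi|_\pi+|\dot z|_\pi).$$
Since $\alpha\eta^2\le1-\beta/2$, the derivative bound follows. ∎

Write $j=(t,k)$ for a block index. Put $\nu_{0,k}=r_k^*$ and $\nu_{1,\ell}=p_{1,\ell}$. For a complex array $h$ define
$$[h]_q=\Big\{\sum_j\nu_j(|h_j|/p_j)^q\Big\}^{1/q}\quad(q=1,2),\qquad[h]_\infty=\max_j|h_j|/p_j,$$
and let $\mathcal B(\varepsilon)=\{\theta+h:[h]_\infty\le\varepsilon\}$.

**Lemma 2.** *Let $\rho=\kappa\min(1,\lambda_0)/20$. The map $\Pi$ extends holomorphically to a neighborhood of $\mathcal B(\rho)$. On $\mathcal B(\rho)$ we have $\|\Pi\|_1\le2$ and $\|\Pi'[h]\|_1\le C[h]_1$. On $\mathcal B(\rho/2)$,*
$$\|\Pi''[h,h']\|_1\le C\min\big\{[h]_1[h']_\infty,\ [h]_2[h']_2\big\}.$$

*Proof.* Write $h_j=(h_j^0,h_j^1)$. Passing from $\theta$ to $\theta+h\in\mathcal B(\rho)$ changes $\log p_j$ by $\log(1+h_j^0/p_j)$, and changes $\mu_j$ by $(h_j^1-h_j^0\mu_j)/(p_j+h_j^0)$. Both changes have norm at most $2\rho$.

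Extend the squared distance as a complex polynomial. Each cost then changes by at most $18\rho$, so Lemma 1 applies. In a direction $\dot h$, the derivatives of $\log p_j$ and $\mu_j$ are bounded by $C|\dot h_j|/p_j$. This proves the bounds on $\Pi$ and $\Pi'$. Cauchy's inequality applied to $\Pi'[h]$ gives the first bound on $\Pi''$.

For the second, write $h=\sum c_jp_je_j$ and $h'=\sum c_j'p_je_j'$, where $e_j,e_j'$ are unit vectors supported on block $j$. For complex $w$ with $\|w\|_\infty\le1$, put $H_{jj'}=\langle w,\Pi''[p_je_j,p_{j'}e'_{j'}]\rangle$. The first bound, with suitable phases in the second argument, gives $\sum_{j'}|H_{jj'}|\le C\nu_j$. Symmetry of $\Pi''$ gives $\sum_j|H_{jj'}|\le C\nu_{j'}$. By Cauchy–Schwarz, $|\sum H_{jj'}c_jc'_{j'}|\le C[h]_2[h']_2$. ∎

**Lemma 3.** *Let $a,b$ be positive with $\|b\|_1\le2$, let $a',b'$ be nonzero and nonnegative, and let all centroids lie in the unit ball. Then $\|\Pi(a',b',\mu')-\Pi(a,b,\mu)\|_1$ is at most*
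$$C\sum_k\omega_k(a)\Big\{\big|(a_k'/a_k)^\alpha-1\big|+|\mu'_{0,k}-\mu_{0,k}|\Big\}+C\sum_\ell\Big\{|b'_\ell-b_\ell|+b_\ell|\mu'_{1,\ell}-\mu_{1,\ell}|\Big\}.$$

*Proof.* First let $a',b'$ be positive. We integrate the derivative bound of Lemma 1 along three paths, taking the current point as base point.

1. Move the centroids linearly. Then $|\dot z_{k\ell}|\le4\lambda_0^{-1}(|\mu'_{0,k}-\mu_{0,k}|+|\mu'_{1,\ell}-\mu_{1,\ell}|)$, and (4) gives the centroid terms.
2. Move $a$ along $a(\tau)=\{(1-\tau)\omega(a)+\tau\omega(a')\}^{1/\alpha}$, whose endpoints are proportional to $a$ and $a'$. By (4), this contributes at most $C\|\omega(a')-\omega(a)\|_1$. That norm is at most $2\sum_k\omega_k(a)|(a_k'/a_k)^\alpha-1|$.
3. Move $b$ linearly. This contributes at most $C\|b'-b\|_1$.

For general $a',b'$, approximate by positive vectors and normalize $\sum u_k=1$ in (2). Then $v$ stays bounded, while $Kv$ and $K^\top u$ stay bounded away from zero. Every limit point solves (2) up to a constant factor. The transport matrices therefore converge to $\Pi(a',b',\mu')$. ∎

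**Lemma 4.** *Suppose that $\theta+h$ corresponds to two probability vectors, possibly with zero entries, and to centroids in the unit ball. Then*
$$\|\Pi(\theta+h)-\Pi(\theta)-\Pi'(\theta)[h]\|_1\le C[h]_2^2.$$

*Proof.* Put $\varepsilon_j=|h_j|/p_j$ and call $j$ large if $\varepsilon_j>\rho/2$. Obtain $h^\circ$ from $h$ by setting the large blocks to zero. Lemma 2 and Taylor's formula prove the claim for $h^\circ$.

The array $\theta+h^\circ$ has masses in $[p_j/2,2p_j]$ and centroids in the unit ball. It differs from $\theta+h$ only on the large blocks, where it equals $\theta$. Lemmas 2 and 3, (4), and the inequality $|x^\alpha-1|\le|x-1|$ give
$$\|\Pi(\theta+h)-\Pi(\theta+h^\circ)\|_1+\|\Pi'(\theta)[h-h^\circ]\|_1\le C\sum_{j\text{ large}}\nu_j(\varepsilon_j+2)\le C[h]_2^2.\qquad∎$$

Put $\xi=\hat\theta-\theta$. Since $\mathbb E|\xi_{t,k}|^2\le2p_{t,k}/N_t$, we obtain
$$\mathbb E[\xi]_2^2\le4/n,\qquad\mathbb E\|\hat\pi-\pi^*-\Pi'(\theta)[\xi]\|_1\le C/n.\tag{6}$$

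## S2 Proof of Theorem 1

**Upper bound.** The identity $p_j(\hat\mu_j-\mu_j)=\xi_j^1-\xi_j^0\hat\mu_j$ gives $|\hat\mu_j-\mu_j|\le2\min(1,|\xi_j|/p_j)$. The quantity $|(\hat p_j/p_j)^\alpha-1|$ is at most $|\xi_j|/p_j$, and its mean is at most 2. Lemma 3 therefore yields
$$\mathbb E\|\hat\pi-\pi^*\|_1\le C\sum_k\omega_k(p_0)\min\{1,(N_0p_{0,k})^{-1/2}\}+C\sum_\ell(p_{1,\ell}/N_1)^{1/2}.$$
This is at most $Cn^{-1/2}$.

The second sum is also at most $(m_1/N_1)^{1/2}$. For the first, use $\min(1,x^{-1/2})\le x^{-\gamma}$ and Jensen's inequality:
$$\sum_k\omega_k(p_0)\,p_{0,k}^{-\gamma}\le\Big(\sum_k\omega_k(p_0)\,p_{0,k}^{-\alpha}\Big)^{\gamma/\alpha}=\Big(\frac{m_0}{\sum_kp_{0,k}^\alpha}\Big)^{\gamma/\alpha}\le m_0^{\gamma/\alpha}.$$
Since the loss never exceeds 2, the risk is at most $CR$.

**Lower bound.** Let all $F_{t,k}$ equal one fixed law. Then $\pi^*=\omega(p_0)p_1^\top$, so it suffices to bound the risks for $\omega(p_0)$ and $p_1$ separately.

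Choose $0<q\le m_0^{-1/\alpha}/4$ and $0<\delta\le1$ with $N_0q\delta^2\le1/4$. For $e\in\{0,1\}^{m_0-1}$, put $p^e_k=q(1+\delta e_k)$ for $k<m_0$. The last metacell receives the remaining mass, which is at least $1/2$.

For neighboring vertices, the Kullback–Leibler divergence between the samples is at most $N_0q^2\delta^2(q^{-1}+2)\le3/8$. Their total variation distance is thus at most $1/2$.

Let $\omega^e=\omega(p^e)$ and $H_e=\sum_k(p_k^e)^\alpha\in[1,2]$. The $\ell_{1/\alpha}$ norm of $\omega^e$ equals $1/H_e$. Hence $|H_e-H_{e'}|\le4\|\omega^e-\omega^{e'}\|_1$, and
$$6\|\omega^e-\omega^{e'}\|_1\ge\|H_e\omega^e-H_{e'}\omega^{e'}\|_1\ge\tfrac12\alpha q^\alpha\delta\,\|e-e'\|_1.$$
Assouad's lemma now gives a minimax risk of at least $c\,m_0q^\alpha\delta$.

Put $x=m_0^{1/\alpha}/N_0$. The choice $q=m_0^{-1/\alpha}/4$, $\delta=\min(1,\sqrt x)$ gives $c\min(1,\sqrt x)$. If $x\le1$, the choice $q=1/(4N_0)$, $\delta=1$ gives $cx^\alpha$. Together these give $c\min(1,x^\gamma)$. The same construction at time 1, with $\alpha$ replaced by 1, gives $c\min\{1,(m_1/N_1)^{1/2}\}$. ∎

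## S3 Proof of Theorem 2

The function $\log(ex)/x$ decreases on $[1,\infty)$. By (6) and Lemma 2, it suffices to construct a coupling with
$$\mathbb E|\xi_{t,k}-\zeta_{t,k}|\le C\sqrt D\,\log(eN_tp_{t,k})/N_t\quad\text{for all }t,k.\tag{7}$$
We treat the two times independently and omit $t$ except in $N_t$.

**Counts.** We use conditional quantile coupling, in the spirit of Komlós et al. (1975). Order the metacells so that $p_1\ge p_2\ge\cdots$. Let $Y_k$ be the number of cells in metacell $k$, and put
$$\bar Y_k=\sum_{i\ge k}Y_i,\qquad\bar p_k=\sum_{i\ge k}p_i,\qquad q_k=p_k/\bar p_k.$$
Given the earlier counts, $Y_k$ is binomial with parameters $(\bar Y_k,q_k)$. With $e_k=Y_k-q_k\bar Y_k$, we have $\bar Y_{k+1}/\bar p_{k+1}=\bar Y_k/\bar p_k-e_k/\bar p_{k+1}$. Consequently
$$Y_k=N_tp_k+e_k-p_k\sum_{i<k}e_i/\bar p_{i+1}.\tag{8}$$

Generate the $Y_k$ successively from independent standard normal variables $\eta_k$ by conditional quantile transforms. Put $e_k'=\{N_t\bar p_kq_k(1-q_k)\}^{1/2}\eta_k$. Quantile coupling attains $W_2$, and $\mathbb E\{\bar Y_k^{1/2}-(N_t\bar p_k)^{1/2}\}^2\le1$. Thus (R) gives $\mathbb E(e_k-e_k')^2\le C$.

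Define $Y_k'$ by (8) with $e'$ in place of $e$. Each of $e$ and $e'$ has uncorrelated centered coordinates, and their variances agree. So $Y'$ is Gaussian with the mean and covariance of $Y$. The variables $e_k-e_k'$ are martingale differences, and the ordering gives $\bar p_{i+1}\ge(k-i)p_k$ for $i<k$. Therefore
$$\mathbb E(Y_k-Y_k')^2\le C\Big\{1+\sum_{i<k}(k-i)^{-2}\Big\}\le C.$$

**Centroids.** Write $N_t\hat\theta_k=Y_k(1,\mu_k)+(0,V_k)$, where $V_k=\sum_{i:S_i=k}(X_i-\mu_k)$. Let $U_k$ be centered Gaussian with the covariance of $F_k$. Conditionally on $(\eta_i)$ and independently over $k$, use (Z) to couple $V_k$ with $Y_k^{1/2}U_k$. The conditional mean error is at most $C\sqrt D\{1+\log(1+Y_k)\}$.

The $U_k$ are then independent of each other and of $(\eta_i)$. Set
$$N_t\zeta_k=(Y_k'-N_tp_k)(1,\mu_k)+\big(0,(N_tp_k)^{1/2}U_k\big).$$
This array is Gaussian. It has the required covariance because the $V_k$ are uncorrelated with each other and with the counts. Finally, $\mathbb E\big[|Y_k^{1/2}-(N_tp_k)^{1/2}|\,|U_k|\big]\le1$. Adding the three errors and applying Jensen's inequality proves (7).

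**Lower bound.** Each column sum of $N_1\hat\pi$ is an integer. The $\ell$th column sum of $N_1(\pi^*+\mathbb G)$ is normal with variance $N_1p_{1,\ell}(1-p_{1,\ell})\ge1/2$. Its density modulo 1 is bounded by an absolute constant, so its mean distance from the integers is at least $c$. Summing over columns completes the proof. ∎

## S4 Proof of Theorem 3

Put $\Psi=\langle w,\Pi\rangle$ and $\Lambda=\Psi'(\theta)$. Since $g_k\le N_0/n$, we have $1/N\le s^2\le2/n$. In particular $N^{-2}\le s^2/n$.

**Part (a).** We have $\Lambda\xi=\sum_{t,i}V_{t,i}$ with $V_{t,i}=\Lambda(Z_{t,i}-\mathbb EZ_{t,i})/N_t$. This sum has variance $\sigma^2$, and Lemma 2 gives $|V_{t,i}|\le Cs^2$. By (R),
$$\Delta(\Lambda\xi)\le Cs\le Cn^{-1/2}.\tag{9}$$
Combine this with (6) and $s\le2/(ns)$.

**Part (b).** By (B) and a union bound over at most $N$ blocks,
$$\mathbb P([\bar\theta-\theta]_\infty>\varepsilon)\le2Ne^{-n\varepsilon^2/12},\qquad0<\varepsilon\le1.\tag{10}$$
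For $A$ large, $\bar\theta\in\mathcal B(\rho/5)$ with probability at least $1-1/N$. Condition on such a value of $\bar\theta$.

*Step 1: expansion at the true parameter.* Let $P$ be the Taylor polynomial of $\Psi$ of degree $L$ at $\bar\theta$. As a function of $(\hat\theta^{(1)},\dots,\hat\theta^{(L)})$, the quantity $\langle w,\tilde\pi^I\rangle$ is symmetric, affine in each argument, and equal to $P$ on the diagonal. By polarization these properties determine it. We may therefore expand at $\theta$ instead of $\bar\theta$. With $\xi^{(i)}=\hat\theta^{(i)}-\theta$ and $H_d=P^{(d)}(\theta)/d!$,
$$\langle w,\tilde\pi^I\rangle=P(\theta)+\frac1L\sum_iP'(\theta)[\xi^{(i)}]+\sum_{d=2}^L\binom Ld^{-1}\sum_{|U|=d}H_d[\xi^{(i)}:i\in U].\tag{11}$$

*Step 2: bounds on the coefficients.* Suppose a holomorphic function is bounded by $B$ on $\mathcal B(\rho)$. By Cauchy's inequality, its Taylor term of degree $d$ at $\bar\theta$ is bounded by $B4^{-d}$ at $\theta$, and by $B2^{-d}$ on $\mathcal B(\rho/5)$. Applying this to $\Psi$ and to $\Psi'[h]$ gives
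$$|P(\theta)-T|\le C/N,\qquad|P'(\theta)[h]-\Lambda h|\le C[h]_1/N,\tag{12}$$
and $|P'[h]|\le C[h]_1$ on $\mathcal B(\rho/5)$.

Now apply Cauchy's inequality in $d-1$ variables, each with radius $\rho/\{5(d-1)\}$. Since $(d-1)^{d-1}\le e^{d-1}(d-1)!$, we get
$$|H_d[h_1,\dots,h_d]|\le\frac Cd\,[h_1]_1\prod_{i=2}^d\frac{5e[h_i]_\infty}\rho,\tag{13}$$
with $C$ independent of $d$.

*Step 3: variance.* Let $W$ have independent blocks $W_j=\epsilon_j(2Lp_j/N_t)^{1/2}(1,X_j)$, where $X_j\sim F_j$ and the $\epsilon_j$ are independent symmetric signs. Each $Z_{t,i}$ has only one nonzero block, so $\operatorname{Cov}\xi^{(i)}\preceq\operatorname{Cov}W$. Moreover $[W]_\infty\le2(L/n)^{1/2}$. Any real linear form $f$ with $|f(h)|\le[h]_1$ satisfies
$$\mathbb Ef(W)^2\le\sum_{t,k}\frac{4L\nu_{t,k}^2}{N_tp_{t,k}}\le4Ls^2.\tag{14}$$

In $\mathbb EH_d[\xi^{(1)},\dots,\xi^{(d)}]^2$, replace the arguments one at a time by independent copies of $W$. The covariance inequality shows that this cannot decrease the expectation. Using (13), with (14) in the first argument, gives
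$$\mathbb EH_d[\xi^{(1)},\dots,\xi^{(d)}]^2\le Cd^{-2}Ls^2q^{d-1},\qquad q=\frac{100e^2L}{\rho^2n}.$$

Take $A$ large enough that $q\le1/2$. The terms in (11) indexed by distinct sets $U$ are orthogonal, and $\binom Ld\ge(L/d)^d$. The last sum in (11) therefore has second moment at most
$$Cs^2\,\frac qL\sum_{d=2}^L(dq/L)^{d-2}\le Cs^2/n.$$
With (12) and (14), this shows that $\langle w,\tilde\pi^I\rangle-T-L^{-1}\sum_i\Lambda\xi^{(i)}$ has conditional second moment at most $Cs^2/n$.

Average over the two halves. There is an event $\mathcal E$ of probability at least $1-2/N$ such that $\mathbb E(\tilde T-T-\Lambda\xi)^2\mathbf 1_{\mathcal E}\le Cs^2/n$. Now (9) proves (b).

**Part (c).** Let $Q(\theta')=\Psi(\theta')-T-\Lambda(\theta'-\theta)$, and let $\hat\theta^b$ be the bootstrap array. We first show that
$$\mathbb E\operatorname{Var}^bQ(\hat\theta^b)\le Cs^2/n.\tag{15}$$

Bound (10) also holds for $\hat\theta-\theta$. It holds conditionally for $\hat\theta^b-\hat\theta$ whenever $\hat p_j\le2p_j$ for all $j$. For $A$ large, we thus have $\hat\theta\in\mathcal B(\rho/8)$ and $\hat\theta^b\in\mathcal B(\rho/4)$ with probability at least $1-N^{-5}$.

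Fix $t$. Let $Z$ be the array of the first resampled cell at time $t$, and put $\theta^-=\hat\theta^b-Z/N_t$. For $A$ large, $[Z/N_t]_\infty\le\sqrt2/n\le\rho/12$. So the event
$$\mathcal F=\{\hat\theta\in\mathcal B(\rho/8),\ \theta^-\in\mathcal B(\rho/3)\}$$
has probability at least $1-N^{-5}$. Given the data, it is independent of $Z$. The Efron–Stein inequality bounds the left side of (15) by
$$\sum_tN_t\,\mathbb E\{Q(\hat\theta^b)-Q(\theta^-)\mathbf 1_{\mathcal F}\}^2.$$
Since $|Q(\hat\theta^b)|\le C\max_kg_k\le CN$, the complement of $\mathcal F$ contributes at most $CN^{-2}$.

On $\mathcal F$, Lemma 2 gives
$$N_t|Q(\hat\theta^b)-Q(\theta^-)|\le|Q'(\theta^-)[Z]|+C[Z]_1/n.$$
Let $f_j$ be the blocks of the gradient $Q'(\theta^-)=\Psi'(\theta^-)-\Psi'(\theta)$. Lemma 2 and duality for $[\cdot]_2$ give $\sum_jp_j^2|f_j|^2/\nu_j\le C[\theta^--\theta]_2^2$.

Put $\bar g_0=\max_kg_k$ and $\bar g_1=1$. Averaging over $Z$ and using $\hat p_j\le2p_j$, we obtain on $\mathcal F$
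$$\mathbb E_Z\big(Q'(\theta^-)[Z]\big)^2\le4\sum_kp_{t,k}|f_{t,k}|^2\le C\bar g_t[\theta^--\theta]_2^2,\qquad\mathbb E_Z[Z]_1^2\le4\bar g_t.$$
As in (6), $\mathbb E[\theta^--\theta]_2^2\le C/n$. Since $\sum_t\bar g_t/N_t=s^2$, this proves (15).

Given the data, $\Lambda(\hat\theta^b-\hat\theta)$ is a sum of independent centered terms bounded by $Cs^2$. Its variance is
$$\bar\sigma^2=\sum_{t,i}V_{t,i}^2-\sum_tN_t^{-1}\Big(\sum_iV_{t,i}\Big)^2.$$
The first sum has mean $\sigma^2$ and standard deviation at most $Cs^2\sigma$. The second has mean $\sum_t\mathbb EV_{t,1}^2\le Cs^2\sigma$. Hence $\mathbb E|\bar\sigma-\sigma|\le Cs^2$, and this is trivially true if $\sigma=0$.

Finally, $\hat T^b-\mathbb E^b\hat T^b$ is this linear term plus the centered version of $Q(\hat\theta^b)$. Both assertions follow from (R), (15) and $s\le(2/n)^{1/2}$.

**Part (d).** Set $\dot\varphi=\mathbf 1_I-r^*(I)$ and $\dot\psi=\mathbf 1_J-p_1(J)$. These are the unique solution of the linearization of (5) at zero when $\dot z=0$ and
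$$\dot x_k=\frac{\dot\varphi_k}\alpha+\sum_\ell\frac{\pi^*_{k\ell}}{r_k^*}\dot\psi_\ell,\qquad\dot y_\ell=\dot\psi_\ell+\sum_k\frac{\pi^*_{k\ell}}{p_{1,\ell}}\dot\varphi_k.$$
The corresponding derivative of $T$ is $T\{2-r^*(I)-p_1(J)\}\ge T(1-T)$.

The vector $\dot y$ is centered under $p_1$. We may center $\dot x$ under $p_0$, because rescaling $a$ does not change $\Pi$. Each vector has range of length at most $2/\alpha$. Therefore $Y=\sum_i\dot x_{S_{0,i}}+\sum_i\dot y_{S_{1,i}}$ is centered with variance at most $N/\alpha^2$.

The array $\mathbb E(Y\xi)$ has blocks $\dot x_k\theta_{0,k}$ and $\dot y_\ell\theta_{1,\ell}$, so it is exactly the direction considered above. By Cauchy–Schwarz,
$$T(1-T)\le\mathbb E(Y\Lambda\xi)\le\sigma\sqrt N/\alpha.\qquad∎$$

## S5 Proof of Theorem 4

We work on one coordinate axis and put $J=m_1/2$. Let the two laws at time 0 be point masses at $1/2$ and $-1/2$. Let $\varsigma(x)=1/(1+e^{-x})$ and $\phi(x)=\varsigma(2x/\lambda_0)$.

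For probability vectors $a,b$, equations (2) give $\pi_{1\ell}=b_\ell\,\varsigma(\tau+2\mu_{1,\ell}/\lambda_0)$, where $\tau=\log(u_1/u_2)$ solves
$$\lambda_0\tau+\lambda_1\{\operatorname{logit}r(\tau)-\operatorname{logit}a_1\}=0,\qquad r(\tau)=\sum_\ell b_\ell\,\varsigma(\tau+2\mu_{1,\ell}/\lambda_0).$$
Since $r$ is increasing,
$$|\tau|\le(\lambda_1/\lambda_0)\,|\operatorname{logit}r(0)-\operatorname{logit}a_1|.\tag{16}$$

For $\ell\le J$, let $F_{1,\ell+J}$ be the reflection of $F_{1,\ell}$ through zero. In the population $r(0)=a_1=1/2$, so $\tau=0$. The model belongs to $\mathcal M$, and
$$T=\frac1{2J}\sum_{\ell\le J}\phi(\mu_{1,\ell}).\tag{17}$$

**Part (a).** Let $F_{1,\ell}$ be uniform on $[1/2,1]$ for $\ell\le J$. Put $H=\sum_{\ell\le J}\hat p_{1,\ell}\phi(\hat\mu_{1,\ell})$, and let $\hat r(0)$ be the same sum over all $\ell$.

Changing one cell changes either sum by at most $C/N$, so both have variance at most $C/N$. By symmetry $\mathbb E\hat r(0)=1/2$. Hence (16) gives $\hat\tau=O_{\mathbb P}(N^{-1/2})$, and $\hat T=\mathbb EH+O_{\mathbb P}(N^{-1/2})$.

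On $[1/2,1]$ we have $\phi''\le-c$. If $Y_\ell$ is the number of cells in metacell $\ell\le J$, then
$$\mathbb E\{Y_\ell\,\phi(\hat\mu_{1,\ell})\mid Y_\ell\}\le Y_\ell\,\phi(\mu_{1,\ell})-c\,\mathbf 1\{Y_\ell\ge1\}.$$
Since $\mathbb P(Y_\ell\ge1)\ge1-e^{-1}$, it follows that $\mathbb EH\le T-c/n$. This proves (a).

**Part (b).** We use moment-matching priors, following Lepski et al. (1999) and Cai and Low (2011). For $\ell\le J$, let $F_{1,\ell}$ be the law on $\{-1,1\}$ with mean $\cos\Theta_\ell$. Fix an odd integer $d$. Under the two priors, the angles $\Theta_\ell$ are independent with densities $1+\cos(d\Theta)$ and $1-\cos(d\Theta)$, respectively, relative to the uniform law on the circle.

The moments of $\cos\Theta$ of order less than $d$ agree under the two priors. The means of $\phi(\cos\Theta)$ differ by the $d$th Fourier cosine coefficient of this function.

To bound that coefficient, let $y_i=\pi\lambda_0(i+1/2)$, where $\pi$ now denotes the circle constant, and let $q_i=(1+y_i^2)^{1/2}-y_i\in(0,1)$. The partial fraction expansion of $\tanh$ and a geometric series give
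$$\phi(x)=\frac12+\lambda_0\sum_{i\ge0}\frac x{x^2+y_i^2},\qquad\frac{\cos\Theta}{\cos^2\Theta+y_i^2}=\frac2{\sqrt{1+y_i^2}}\sum_{k\text{ odd}}(-1)^{(k-1)/2}q_i^k\cos(k\Theta).$$
All contributions to the $d$th coefficient have the same sign, so its modulus is at least $cq_0^d$.

Let $d$ be the largest odd integer with $q_0^d\ge N^{-\epsilon/2}$. Then $d\sim\epsilon\log N/\{2\log(1/q_0)\}$. By (17), the two prior means of $T$ differ by at least $cN^{-\epsilon/2}$. Each prior variance is at most $1/J=O(N^{-1}\log N)=o(N^{-2\epsilon})$.

Given the labels, the likelihood factors over the pairs $\{\ell,\ell+J\}$. Each factor is a polynomial in $\cos\Theta_\ell$ whose degree is at most the number of cells in the pair. The two mixture laws therefore coincide on the event that every pair contains fewer than $d$ cells.

Each pair count is binomial with mean $2n$. The total variation distance between the mixtures is thus at most $J(2en/d)^d$, which tends to zero if $c_\epsilon$ is small enough.

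Given any estimator $\check T$, choose the prior whose mean is closer to it. For large $N$, this test is correct whenever $|\check T-T|<N^{-\epsilon}$ and $T$ is within $N^{-\epsilon}$ of its prior mean. The latter event has probability tending to one under each prior. The two error probabilities of any test sum to at least $1-o(1)$, which proves (b). ∎
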